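\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Optimal $k$-centers of a graph: exact solution on paths and cycles, and an exchange test on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network on $n$ nodes, we look for the $k$ diagonal entries of the Laplacian matrix at which adding $\eps$ makes the smallest eigenvalue as large as possible. Shahbaz, Belur, Bhawal and Pal found these `$k$-centers' on the path graph for $k=1$ and $k=2$, to second order in $\eps$ and with $n/k$ an odd integer, and they left general $k$ open. We solve the problem on the unweighted path for all $1\le k<n$ and all real $\eps\ne0$, without approximation. The optimal sets are exactly those obtained by rounding each of the numbers $((2i-1)n+k)/(2k)$, $i=1,\dots,k$, to a nearest integer. In particular they do not depend on $\eps$. They are also optimal for the two stochastic-matrix metrics studied by those authors, and they can be read off the $(k+1)$-th Laplacian eigenvector. For the same range of $k$ and $\eps$, we prove that the optimal sets on an unweighted cycle are exactly the maximally even sets, and that a set on an unweighted tree is optimal if and only if no relocation of one of its nodes improves it. Finally, on paths with $\eps>0$, multiplying the number of chosen nodes by an integer $t\ge2$ (keeping it below $n$) multiplies the optimal eigenvalue by more than $t$, although this eigenvalue is not in general convex in $k$. The proofs for paths and cycles compare all placements with a single circle homeomorphism.
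\end{abstract}

\section{Introduction}\label{sec:intro}

Port selection asks where a limited number of external connections should be attached to a network. If the nodes are capacitors and the edges are resistors, a port is a leakage conductance $\eps$ to the ground. The slowest mode of the circuit then decays at the rate
\[
 \mu_\eps(S):=\lmin\Bigl(L+\eps\sum_{j\in S}e_je_j^T\Bigr),
\]
where $L$ is the Laplacian matrix and $S$ is the set of ports. The same number is the convergence rate of a consensus network in which the nodes of $S$ are pinned with gain $\eps$. Throughout, graphs are connected, simple, undirected and unweighted.

Shahbaz, Belur, Bhawal and Pal \cite{SBBP} proposed calling the $k$-sets that maximize $\mu_\eps$ the $k$-centers of the graph (metric MPLSE), and compared them with the optimal sets of two metrics for stochastic matrices (MSub-LE and MSup-LE). Their main results concern the path $P_n$ when $n/k$ is an odd integer. They identify the nodes
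\begin{equation}\label{eq:pstar}
 p_i^*:=\frac{(2i-1)n+k}{2k},\qquad i=1,\dots,k,
\end{equation}
as optimal for all three metrics when $k\in\{1,2\}$, to second order in $\eps$ \cite[Theorems 3.1 and 3.2]{SBBP}, and as optimal for MSub-LE for every $k$ \cite[Theorem 3.3]{SBBP}.\footnote{Item 1 of that theorem names MPLSE, but its preamble and its proof concern MSub-LE. The concluding section of \cite{SBBP} lists general $k$ for the three metrics as future work.}

We remove the restriction on $k$, the divisibility assumption and the approximation in $\eps$. For every $1\le k<n$ and every $\eps\neq0$, the maximizers of $\mu_\eps$ on $P_n$ are precisely the sets obtained by rounding the numbers \eqref{eq:pstar} to nearest integers. For example, if $n=8$ and $k=3$, these numbers are $11/6$, $9/2$ and $43/6$. The optimal sets are therefore $\{2,4,7\}$ and $\{2,5,7\}$, however weak or strong the leakage is. We also determine all optimal sets on cycles, and give a necessary and sufficient condition for optimality on trees.

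Several neighbouring problems have been studied. In the limit $\eps\to+\infty$ one obtains the grounded Laplacian, which underlies the metric of \cite{Borkar}. That problem is NP-hard on general graphs \cite{Wang}, and Patterson, McGlohon and Dyagilev \cite{Patterson} solve it in polynomial time on weighted paths and rings. There the ports cut the graph into independent blocks, which does not happen for finite $\eps$. For a single port of finite strength on a weighted tree, Bapat and Wu \cite{BapatWu} showed that a local maximum is a global one. For point interactions on a continuous loop, Exner \cite{Exner} proved that equal spacing maximizes the lowest eigenvalue for attractive coupling and for weak or strong repulsive coupling, and conjectured it for all repulsive couplings. On a graph, equal spacing is usually unavailable. Its substitute on a cycle, the maximally even sets of \cite{Clough}, is known to minimize convex pair energies \cite{Hubbard,Bushaw}, but $\mu_\eps$ is not given as such an energy.

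Our method has the following sources. The ratios of consecutive eigenvector entries obey a Riccati recursion driven by two M\"obius maps. Optimal switching between two maps is known to produce evenly spread (mechanical) sequences in other problems; see Bousch and Mairesse \cite{BM} and, for the M\"obius maps of the Kalman filter, Dance and Silander \cite{DS}. The step specific to this paper is to subtract from each ratio the leakage used so far. All placements are then dominated by one circle homeomorphism, to which Poincar\'e's classical ordering argument \cite[Chapter 11]{KH} applies. For trees we combine leaf-to-root elimination, as in \cite{JT}, with an exchange argument of the kind used in discrete convex analysis \cite{Murota}.

\subsection{Notation}
The nodes are $1,\dots,n$. On the path $P_n$ and the cycle $C_n$ they are numbered consecutively. We always assume $1\le k<n$, and put
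\[
 g:=\gcd(n,k),\qquad q:=n/g .
\]
For a set $S$ of nodes, $S^c$ is its complement, $D_S:=\sum_{j\in S}e_je_j^T$, and $m_j(S):=|S\cap\{1,\dots,j\}|$, with $m_0(S)=0$. The elements of a $k$-set are written $p_1<\dots<p_k$. For a bijection $F$ and $j\in\Z$, the $j$-th iterate is $F^j$.

\subsection{Organization of this paper}
Section~\ref{sec:def} recalls the three metrics and defines the sets that turn out to be optimal. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:aux} states the lemmas behind them. Section~\ref{sec:compare} compares the metrics on examples, and Section~\ref{sec:concl} lists what remains open. All theorems and lemmas are proved in the appendix.

\section{Definitions of $k$-centrality and their relations}\label{sec:def}

Let $Z:=I-\tau L$, where $0<\tau<1/\Delta$ and $\Delta$ is the maximum degree. A subscript $[S]$ on a matrix indicates that the rows and columns in $S$ have been deleted. The three metrics of \cite{SBBP}, the second of which comes from \cite{Borkar}, are as follows.

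\begin{definition}\label{def:metrics}
Let $\eps>0$. Among the sets of $k$ nodes, $S$ is optimal for
\begin{itemize}
\item[{[i]}] MPLSE if it maximizes $\mu_\eps(S)=\lmin(L+\eps D_S)$;
\item[{[ii]}] MSub-LE if it minimizes $\lmax(Z_{[S]})$;
\item[{[iii]}] MSup-LE if it minimizes $\lmax(Z+\eps D_S)$.
\end{itemize}
\end{definition}

The next remark explains why we allow $\eps$ to have either sign in $\mu_\eps$.

\begin{remark}\label{rem:sign}
We have
\begin{equation}\label{eq:relations}
 \lmax(Z+\eps D_S)=1-\tau\,\mu_{-\eps/\tau}(S),\qquad
 \lmax(Z_{[S]})=1-\tau\,\lmin(L_{[S]}).
\end{equation}
So MSup-LE is the maximization of $\mu$ with a negative parameter. Moreover, \cite{SBBP} displays $L-\eps D_S$ in its definition of MPLSE but uses $L+\eps D_S$ in its computations. Our theorems cover both readings. The two signs are linked by $D_S=I-D_{S^c}$, which gives
\begin{equation}\label{eq:complement}
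 \mu_\eps(S)=\eps+\mu_{-\eps}(S^c).
\end{equation}
\end{remark}

The following two families are the candidates on paths and on cycles.

\begin{definition}\label{def:sets}
A $k$-set in $P_n$ is \emph{rounded} if $|p_i-p_i^*|\le\frac12$ for $i=1,\dots,k$. A $k$-set in $C_n$ is \emph{maximally even} if, for each $1\le\ell\le n$, every arc of $\ell$ consecutive nodes contains $\lfloor \ell k/n\rfloor$ or $\lceil \ell k/n\rceil$ of its elements.
\end{definition}

We use two standard facts. The first is the Perron--Frobenius theorem \cite[Chapter 8]{HJ}, applied to $cI-L-V$ for large $c$. For the second see \cite[Proposition 2.7]{SBBP}.

\begin{proposition}\label{prop:PF}
For a connected graph and a real diagonal matrix $V$, the eigenvalue $\lmin(L+V)$ is simple and has an eigenvector with positive entries. No other eigenvalue has such an eigenvector.
\end{proposition}

\begin{proposition}\label{prop:cos}
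The $(k+1)$-th smallest Laplacian eigenvalue of $P_n$ is simple, with eigenvector $v_{k+1}(j)=\cos\bigl(\pi k(j-\frac12)/n\bigr)$.
\end{proposition}

\section{Main results: exact $k$-centers}\label{sec:main}

\subsection{Central nodes of a path graph}

For a $k$-set $S$ in $P_n$, put
\[
 W(S):=\max\{2p_1-1,\ p_2-p_1,\ \dots,\ p_k-p_{k-1},\ 2(n-p_k)+1\}.
\]
Let $W^*:=n/k$ if $n/k$ is an odd integer, and $W^*:=\lfloor n/k\rfloor+1$ otherwise. Our main theorem lists all optimal sets for each of the three metrics.

\begin{theorem}\label{thm:path}
Consider the path $P_n$ and any $1\le k<n$.
\begin{enumerate}
\item For every real $\eps\ne0$, the $k$-sets that maximize $\mu_\eps$ are exactly the rounded sets. There is one such set if $q$ is odd, and there are $2^g$ if $q$ is even. In particular, for every $\eps>0$, the rounded sets are exactly the optimal sets for MPLSE and for MSup-LE.
\item A $k$-set is optimal for MSub-LE if and only if $W(S)=W^*$, and the optimal value is $1-2\tau(1-\cos(\pi/W^*))$. Every rounded set is optimal for MSub-LE.
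\item If $S$ is rounded, then $|v_{k+1}(a)|\le|v_{k+1}(b)|$ for all $a\in S$ and $b\notin S$. If $q$ is odd, no other $k$-set has this property.
\end{enumerate}
\end{theorem}

The proof is in the appendix. The substance lies in part 1. Parts 2 and 3 are short computations along the lines of \cite[Theorem 3.3]{SBBP}.

For $\eps>0$, let $\Lambda(n,k)$ be the maximum of $\mu_\eps$ over the $k$-sets of $P_n$. The next result describes this value.

\begin{theorem}\label{thm:value}
Let $1\le k<n$ and $\eps>0$.
\begin{enumerate}
\item $\Lambda(n,k)=\Lambda(q,k/g)$. Thus the optimal value depends only on $k/n$ and $\eps$.
\item If $n/k$ is an odd integer (so $q=n/k$), then $\Lambda(n,k)=2-2\cos\omega$, where $\omega$ is the unique solution in $(0,\pi/q)$ of $\,2\sin\omega\,\tan(q\omega/2)=\eps$.
\item For fixed $n$ and $k$, as $\eps\to0^+$,
\[
 \Lambda(n,k)=\frac{k\eps}{n}-c_q\,\eps^2+O(\eps^3),\qquad
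 c_q=\begin{cases}(q^2-1)/(12q^2),&q\text{ odd},\\ (q^2+2)/(12q^2),&q\text{ even}.\end{cases}
\]
\end{enumerate}
\end{theorem}

The proof is in the appendix. The expansions in \cite[Theorems 3.1 and 3.2]{SBBP} are the cases $k=1$ and $k=2$ of part 3 with $n/k$ odd, and the identity of \cite[Theorem 3.8]{SBBP} is a case of part 1. The following observation helps to explain why there can be many optimal sets.

\begin{remark}
Suppose two networks with ports have the same value of $\mu_\eps$, and join them by one edge. Scale their positive eigenvectors so that they agree at the ends of this edge. Together they form a positive eigenvector of the joined network, so $\mu_\eps$ is unchanged by Proposition~\ref{prop:PF}. This proves \cite[Conjecture 3.10]{SBBP}. For even $q$, the $2^g$ optimal sets arise by joining $g$ copies of $P_q$, each carrying either of its two optimal sets.
\end{remark}

\subsection{Central nodes of a cycle}

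On a cycle too, the answer is independent of the size and the sign of $\eps$.

\begin{theorem}\label{thm:cycle}
Let $n\ge3$, $1\le k<n$ and $\eps\ne0$. The $k$-sets that maximize $\mu_\eps$ on $C_n$ are exactly the maximally even sets, that is, the rotations of $\{\lceil in/k\rceil:i=1,\dots,k\}$. They are thus exactly the optimal sets for MPLSE and for MSup-LE. They are also optimal for MSub-LE.
\end{theorem}

The proof is in the appendix.

\subsection{An optimality test for trees}

An \emph{exchange} replaces one element of $S$ by one element of $S^c$, which may be anywhere in the graph. For a positive vector $u$ on a tree, define
\[
 \rho_u(a,b):=\sum_{ij}\frac1{u_iu_j},
\]
where the sum is over the edges $ij$ of the path from $a$ to $b$. The next theorem decides global optimality from a single eigenvector.

\begin{theorem}\label{thm:tree}
Consider a tree on $n$ nodes, a set $S$ of $k$ nodes with $1\le k<n$, and $\eps\ne0$. Let $u$ be a positive eigenvector of $L+\eps D_S$. The following are equivalent.
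\begin{enumerate}
\item[(a)] $S$ maximizes $\mu_\eps$ among all $k$-sets.
\item[(b)] No exchange strictly increases $\mu_\eps(S)$.
\item[(c)] $\displaystyle\frac1\eps\Bigl(\frac1{u_a^2}-\frac1{u_b^2}\Bigr)\le\rho_u(a,b)$ for all $a\in S$ and $b\notin S$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. It follows that on a tree, moving one port at a time for as long as this helps always ends at a global optimum. The equivalence of (a) and (b) has content only when $2\le k\le n-2$, so it complements the one-port result of \cite{BapatWu}.

\subsection{Scaling with the number of ports}

The inequality $\Lambda(n,2)>2\Lambda(n,1)$ is shown to second order in $\eps$ in \cite[Theorem 3.6]{SBBP}. That paper also observes $\Lambda(n,k)>k\Lambda(n,1)$ numerically, and proposes proving that $\Lambda(n,k)$ is convex in $k$. The observation is correct, but convexity fails.

\begin{theorem}\label{thm:scaling}
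Let $\eps>0$.
\begin{enumerate}
\item $\Lambda(n,tk)>t\,\Lambda(n,k)$ for all integers $k\ge1$ and $t\ge2$ with $tk<n$.
\item If $6$ divides $n$, then $\Lambda(n,n/6)+\Lambda(n,n/2)<2\Lambda(n,n/3)$. Hence, for such $n$, the function $k\mapsto\Lambda(n,k)$ is not convex.
\end{enumerate}
\end{theorem}

The proof is in the appendix.

\section{Auxiliary results}\label{sec:aux}

The first lemma restates Definition~\ref{def:sets} in terms of the counts $m_j=m_j(S)$. On a cycle we extend these to all $j\in\Z$ by $m_{j+n}=m_j+k$.

\begin{lemma}\label{lem:counts}
\begin{enumerate}
\item[(a)] A $k$-set in $P_n$ is rounded if and only if
\begin{equation}\label{eq:R}
 |m_j-jk/n|\le\tfrac12\qquad(0\le j\le n).
\end{equation}
The number of rounded sets is $1$ for odd $q$ and $2^g$ for even $q$.
\item[(b)] A $k$-set in $C_n$ is maximally even if and only if
\begin{equation}\label{eq:E}
 |m_i-m_j-(i-j)k/n|<1\qquad(i,j\in\Z).
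\end{equation}
These sets are the rotations of $\{\lceil in/k\rceil:i=1,\dots,k\}$.
\end{enumerate}
\end{lemma}

For the rest of this section, $\eps>0$. Let $\theta\in(0,1)$ solve $\theta(\theta+\eps)=1$, and put
\[
 J:=[\theta,\theta+\eps]=[\theta,1/\theta].
\]
This interval has length $\eps$, contains $1$, and is preserved by $y\mapsto1/y$. Every real number has the form $y-m\eps$ with $y\in J$ and $m\in\Z$. Define $\iota:\R\to\R$ and, for $\lambda\in\R$, $F_\lambda:\R\to\R$ by
\begin{equation}\label{eq:F}
 \iota(y-m\eps):=\frac1y+m\eps\quad(y\in J,\ m\in\Z),\qquad F_\lambda(z):=2-\lambda-\iota(z).
\end{equation}
The next lemma collects the properties of these maps. Part (b) is the key inequality.

\begin{lemma}\label{lem:map}
\begin{enumerate}
\item[(a)] The map $\iota$ is a well-defined, continuous, strictly decreasing involution, with $\iota(1)=1$ and $\iota(z+\eps)=\iota(z)-\eps$. The map $F_\lambda$ is an increasing homeomorphism, with $F_\lambda(z+\eps)=F_\lambda(z)+\eps$ and $\iota\circ F_\lambda\circ\iota=F_\lambda^{-1}$.
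\item[(b)] For all $y>0$ and $m\in\Z$,
\[
 2-\lambda-\frac1y-m\eps\le F_\lambda(y-m\eps),
\]
with equality if and only if $y\in J$.
\item[(c)] A real number $z$ lies in $J$ if and only if $|z-\iota(z)|\le\eps$.
\item[(d)] $F_\lambda(z)=z-\lambda-\psi(z)$, where $\psi(y-m\eps):=(y-1)^2/y$ for $y\in J$ and $m\in\Z$. In particular $\psi\ge0$, and $\psi$ vanishes only on $1+\eps\Z$.
\item[(e)] Each of $\lambda\mapsto F_\lambda^n(1)$ and $\lambda\mapsto\max_{z\in\R}\,(F_\lambda^n(z)-z)$ is a strictly decreasing bijection of $\R$.
\end{enumerate}
\end{lemma}

By (a), $F_\lambda$ induces a homeomorphism of the circle $\R/\eps\Z$. The following lemma is the classical fact that a periodic orbit of such a map is ordered like an orbit of a rotation.

\begin{lemma}\label{lem:order}
Suppose $F_\lambda^n(w)=w-k\eps$, and let $w_j:=F_\lambda^j(w)$ for $j\in\Z$. Then $w_{j+n}=w_j-k\eps$, and for all integers $i,j,M$,
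\[
 \sgn(w_i-w_j+M\eps)=\sgn\bigl(M-(i-j)k/n\bigr).
\]
\end{lemma}

On a path or a cycle, the equation $(L+\eps D_S)u=\lambda u$ reads
\begin{equation}\label{eq:eig}
 \bigl(2-\lambda+\eps(m_j-m_{j-1})\bigr)u_j=u_{j-1}+u_{j+1}\qquad(1\le j\le n).
\end{equation}
Here $u_0=u_1$ and $u_{n+1}=u_n$ on the path, while $u_0=u_n$ and $u_{n+1}=u_1$ on the cycle. The next lemma compares positive solutions of \eqref{eq:eig} with orbits of $F_\lambda$.

\begin{lemma}\label{lem:compare}
Let $m_0,\dots,m_n$ be integers and let $u_0,\dots,u_{n+1}$ be positive. Put $y_j:=u_{j+1}/u_j$ and $z_j:=y_j-m_j\eps$ for $0\le j\le n$.
\begin{enumerate}
\item[(a)] If \eqref{eq:eig} holds, then $z_n\le F_\lambda^n(z_0)$. In case of equality, $y_j\in J$ for $0\le j<n$ and $z_j=F_\lambda^j(z_0)$ for $0\le j\le n$.
\item[(b)] Conversely, if $y_j\in J$ for $0\le j<n$ and $z_j=F_\lambda^j(z_0)$ for $0\le j\le n$, then \eqref{eq:eig} holds.
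\end{enumerate}
\end{lemma}

On a cycle, the ratios $y_j$ must in addition have product one. The following lemma shows that an extremal orbit has this property.

\begin{lemma}\label{lem:tangent}
Suppose the maximum of $F_\lambda^n(z)-z$ equals $-k\eps$ and is attained at $w\in J$. For each $j\in\Z$ there is then a unique integer $m_j$ with $y_j:=F_\lambda^j(w)+m_j\eps\in J$. These integers satisfy $m_0=0$, $m_{j+n}=m_j+k$ and \eqref{eq:E}. Moreover $y_0y_1\cdots y_{n-1}=1$.
\end{lemma}

The last two lemmas concern trees. Choose a root $o$, and let $T_v$ consist of $v$ and its descendants. Let $\phi(r):=r/(1+r)$ for $r>-1$, and $\phi(r):=-\infty$ for $-\infty\le r\le-1$. For a fixed $\lambda$ and a set $X$ of nodes, define
\begin{equation}\label{eq:r}
 r_v(X):=\eps\,|X\cap\{v\}|-\lambda+\sum_{c\text{ child of }v}\phi\bigl(r_c(X)\bigr)\ \in\ \R\cup\{-\infty\}.
\end{equation}
This number depends only on $X\cap T_v$. The first of the two lemmas relates it to $\mu_\eps$.

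\begin{lemma}\label{lem:pivots}
We have $\mu_\eps(X)>\lambda$ if and only if $r_o(X)>0$. If $\mu_\eps(S)=\lambda$, then $r_o(S)=0$ and $r_v(S)>-1$ for all $v\ne o$.
\end{lemma}

The second decides whether a given exchange is an improvement.

\begin{lemma}\label{lem:swap}
On a tree, let $u$ be a positive eigenvector of $L+\eps D_S$, let $a\in S$ and $b\notin S$, and put $S':=(S\setminus\{a\})\cup\{b\}$. Then $\mu_\eps(S')>\mu_\eps(S)$ if and only if $u_a^{-2}-u_b^{-2}>\eps\rho_u(a,b)$.
\end{lemma}

\section{Comparison of the metrics: path graphs}\label{sec:compare}

By Theorem~\ref{thm:path}, the rounded sets are exactly the sets that are optimal for all three metrics at once. MSub-LE sees only the worst gap between ports, so it can have further optimal sets. For $n=5$ and $k=2$, it cannot distinguish $\{2,4\}$ from $\{1,4\}$ or $\{2,5\}$, whereas every finite $\eps\neq0$ strictly prefers $\{2,4\}$. Table~\ref{tab:ex} gives more examples, all read off from the theorem.

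\begin{table}[h]
\centering
\caption{Optimal sets on $P_n$.}\label{tab:ex}
\begin{tabular}{cclc}
\toprule
$(n,k)$ & $p_1^*,\dots,p_k^*$ & MPLSE and MSup-LE & MSub-LE (count)\\
\midrule
$(9,3)$ & $2,\ 5,\ 8$ & $\{2,5,8\}$ & $1$\\
$(5,2)$ & $7/4,\ 17/4$ & $\{2,4\}$ & $3$\\
$(7,3)$ & $5/3,\ 4,\ 19/3$ & $\{2,4,6\}$ & $8$\\
$(8,3)$ & $11/6,\ 9/2,\ 43/6$ & $\{2,4,7\},\{2,5,7\}$ & $4$\\
$(8,2)$ & $5/2,\ 13/2$ & $\{2,6\},\{2,7\},\{3,6\},\{3,7\}$ & $6$\\
\bottomrule
\end{tabular}
\end{table}

Section 5 of \cite{SBBP} tests the heuristic of choosing the $k$ nodes where $|v_{k+1}|$ is smallest. Theorem~\ref{thm:path} shows that on paths this rule is exact whenever $q$ is odd. For even $q$, ties have to be broken by taking one node from each tied adjacent pair. For instance, on $P_8$ the smallest value of $|v_3|$ occurs at $2,3,6,7$, and $\{2,3\}$ is not optimal.

\section{Concluding remarks and open problems}\label{sec:concl}

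On unweighted paths and cycles, the maximizers of $\mu_\eps$ are now known for all $1\le k<n$ and $\eps\ne0$. They depend on $n$ and $k$ alone. On trees, we have characterized them by explicit inequalities for one eigenvector.

For trees we have not given a closed form, nor a polynomial bound on the number of improving exchanges needed to reach an optimum. It would also be interesting to know for which graphs with cycles a set that admits no improving exchange must be optimal, and for which graphs the optimal sets are independent of $\eps$.

\section{Appendix}

We prove the theorems first and then the lemmas. The proofs of the lemmas do not use the theorems.

\begin{proof}[Proof of Theorem~\ref{thm:path}]
\textbf{Part 1.} Condition \eqref{eq:R} is unchanged when $m_j$ and $k$ are replaced by $j-m_j$ and $n-k$. So $S$ is rounded if and only if $S^c$ is, and by \eqref{eq:complement} we may assume $\eps>0$. By Lemma~\ref{lem:map}(e), there is a unique $\lambda^*$ with
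\begin{equation}\label{eq:lstar}
 F_{\lambda^*}^n(1)=1-k\eps .
\end{equation}
Put $w_j:=F_{\lambda^*}^j(1)$ for $j\in\Z$.

\emph{Step 1: for all integers $j$ and $m$,}
\begin{equation}\label{eq:itinerary}
 w_j+m\eps\in J\iff|m-jk/n|\le\tfrac12 .
\end{equation}
Since $\iota(1)=1$ and $\iota$ conjugates $F_{\lambda^*}$ to its inverse, we have $\iota(w_j)=w_{-j}$. Hence $\iota(w_j+m\eps)=w_{-j}-m\eps$. By Lemma~\ref{lem:map}(c), the left side of \eqref{eq:itinerary} is equivalent to
\[
 w_j-w_{-j}+(2m-1)\eps\le0\le w_j-w_{-j}+(2m+1)\eps .
\]
By Lemma~\ref{lem:order}, this is equivalent to $2m-1\le2jk/n\le2m+1$, which is the right side.

\emph{Step 2: $\mu_\eps(S)\le\lambda^*$ for every $k$-set $S$, and equality forces $S$ to be rounded.}
Apply Lemma~\ref{lem:compare}(a) with $\lambda=\mu_\eps(S)$, the counts $m_j=m_j(S)$ and a positive eigenvector $u$. The boundary conditions give $y_0=y_n=1$, so $z_0=1$ and $z_n=1-k\eps$. Therefore
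\[
 F_{\lambda^*}^n(1)=1-k\eps\le F_\lambda^n(1),
\]
and $\lambda\le\lambda^*$ by Lemma~\ref{lem:map}(e). If $\lambda=\lambda^*$, the equality case of Lemma~\ref{lem:compare}(a) gives $w_j+m_j\eps=y_j\in J$ for $0\le j<n$. By \eqref{eq:itinerary}, condition \eqref{eq:R} holds for these $j$, and it is trivial for $j=n$.

\emph{Step 3: every rounded set attains $\lambda^*$.}
Let $S$ be rounded, and put $y_j:=w_j+m_j(S)\eps$ for $0\le j\le n$. By \eqref{eq:R} and \eqref{eq:itinerary}, all $y_j$ lie in $J$ and are therefore positive. By \eqref{eq:lstar}, $y_0=y_n=1$. Define $u_0:=1$ and $u_{j+1}:=y_ju_j$. Then $u_0=u_1$ and $u_{n+1}=u_n$, and Lemma~\ref{lem:compare}(b) gives \eqref{eq:eig} with $\lambda=\lambda^*$. So $u$ is a positive eigenvector, and $\mu_\eps(S)=\lambda^*$ by Proposition~\ref{prop:PF}.

Rounded sets exist and are counted in Lemma~\ref{lem:counts}(a). The statement about MSup-LE follows from \eqref{eq:relations}.

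\textbf{Part 2.} The matrix $L_{[S]}$ has one diagonal block for each maximal run of non-ports. A run of $\ell\ge1$ nodes between two ports has the positive eigenvector $\sin(j\pi/(\ell+1))$, $1\le j\le\ell$, with eigenvalue $2-2\cos(\pi/(\ell+1))$. A run of $\ell\geq1$ nodes at an end of the path, numbered starting next to the port, has the positive eigenvector $\sin(j\pi/(2\ell+1))$, with eigenvalue $2-2\cos(\pi/(2\ell+1))$. Empty runs contribute the value $1$ to the maximum defining $W(S)$, while $W(S)\ge2$ because $k<n$. Hence
\[
 \lmin(L_{[S]})=2-2\cos(\pi/W(S)),
\]
and by \eqref{eq:relations} the task is to minimize $W(S)$. We have
\[
 n=\tfrac12(2p_1-1)+\sum_{i=1}^{k-1}(p_{i+1}-p_i)+\tfrac12\bigl(2(n-p_k)+1\bigr)\le kW(S).
\]
Equality forces $2p_1-1=n/k$. So, unless $n/k$ is an odd integer, $W(S)>n/k$. In all cases $W(S)\ge W^*$.

For a rounded set, each term in $W(S)$ is an integer that is at most $n/k+1$, so $W(S)\le\lfloor n/k\rfloor+1$. If $n/k$ is an odd integer, then $p_i=p_i^*$ and $W(S)=n/k$. Thus rounded sets attain $W^*$.

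\textbf{Part 3.} The real zeros of $x\mapsto\cos(\pi k(x-\frac12)/n)$ are the numbers $p_i^*$, with $i$ ranging over $\Z$. Let $\delta_j\le n/(2k)$ be the distance from node $j$ to the nearest zero. This zero has $1\le i\le k$, because $p_0^*,p_1^*$ are symmetric about $\frac12$ and $p_k^*,p_{k+1}^*$ are symmetric about $n+\frac12$. By Proposition~\ref{prop:cos}, $|v_{k+1}(j)|=\sin(\pi k\delta_j/n)$, which is strictly increasing in $\delta_j$.

A rounded set contains every node with $\delta_j<\frac12$ and no node with $\delta_j>\frac12$. This gives the inequality. If $q$ is odd, the rounded set is unique, so no node has $\delta_j=\frac12$. The inequality is then strict and determines the set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
By the preceding proof, $\Lambda(n,k)$ is the solution $\lambda^*$ of \eqref{eq:lstar}. We keep the notation $w_j$.

\textbf{Part 1.} Lemma~\ref{lem:order} with $i=q$, $j=0$ and $M=k/g$ gives $F_{\lambda^*}^q(1)=1-(k/g)\eps$. This is the equation that determines $\Lambda(q,k/g)$.

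\textbf{Part 2.} By part 1 and Theorem~\ref{thm:path}, it suffices to treat $P_q$ with one port at $c=(q+1)/2$, where $q\ge3$. The function $2\sin\omega\tan(q\omega/2)$ increases from $0$ to $\infty$ on $(0,\pi/q)$, so $\omega$ exists and is unique. Put $u_j:=\cos((j-\frac12)\omega)$ for $j\le c$, and $u_j:=u_{q+1-j}$ for $j>c$. This vector is positive, and it satisfies \eqref{eq:eig} with $\lambda=2-2\cos\omega$ at every node other than $c$. At $c$ the equation is
\[
 (2\cos\omega+\eps)\cos(q\omega/2)=2\cos(q\omega/2-\omega),
\]
which is equivalent to $\eps=2\sin\omega\tan(q\omega/2)$. Proposition~\ref{prop:PF} now applies.

\textbf{Part 3.} Fix a rounded set and let $y_j:=w_j+m_j\eps\in J$. Lemma~\ref{lem:map}(d) gives $w_{j+1}=w_j-\lambda^*-(y_j-1)^2/y_j$. Summing over $j$, we get
\begin{equation}\label{eq:energy}
 n\lambda^*=k\eps-\sum_{j=0}^{n-1}\frac{(y_j-1)^2}{y_j}.
\end{equation}
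Since $|y_j-1|\le\eps$, we obtain $\lambda^*=k\eps/n+O(\eps^2)$ and then $w_j=1-jk\eps/n+O(\eps^2)$. Hence $y_j-1=(m_j-jk/n)\eps+O(\eps^2)$. Substituting in \eqref{eq:energy} gives
\[
 n\lambda^*=k\eps-\eps^2\sum_{j=0}^{n-1}(m_j-jk/n)^2+O(\eps^3).
\]
Here $m_j$ is a nearest integer to $jk/n$, and $jk/n$ runs $g$ times through the multiples of $1/q$ modulo $1$. The sum therefore equals $g\,q^{-2}\sum_{l=0}^{q-1}\min(l,q-l)^2$. The last sum is $q(q^2-1)/12$ for odd $q$ and $q(q^2+2)/12$ for even $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Condition \eqref{eq:E} is invariant under taking complements, so by \eqref{eq:complement} we may assume $\eps>0$. Let $\Phi(\lambda):=\max_z(F_\lambda^n(z)-z)$. By Lemma~\ref{lem:map}(e), there is a unique $\lambda^\circ$ with $\Phi(\lambda^\circ)=-k\eps$.

\emph{Upper bound.} Let $S$ be a $k$-set, and apply Lemma~\ref{lem:compare}(a) with $\lambda=\mu_\eps(S)$ and a positive eigenvector. Now $y_n=y_0=z_0$, so
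\begin{equation}\label{eq:cyclechain}
 -k\eps=z_n-z_0\le F_\lambda^n(z_0)-z_0\le\Phi(\lambda).
\end{equation}
Thus $\lambda\le\lambda^\circ$.

\emph{Equality.} If $\lambda=\lambda^\circ$, both inequalities in \eqref{eq:cyclechain} are equalities. Then $z_0=y_0$ lies in $J$ and maximizes $F_\lambda^n(z)-z$, and $F_\lambda^j(z_0)+m_j(S)\eps\in J$ for $0\le j<n$. So the counts of $S$ are the integers of Lemma~\ref{lem:tangent} for $w=z_0$. They satisfy \eqref{eq:E}, and $S$ is maximally even.

\emph{Attainment.} The function $F_{\lambda^\circ}^n(z)-z$ has period $\eps$, so it has a maximizer $w\in J$. Take $m_j$ and $y_j$ from Lemma~\ref{lem:tangent}. Since $0<k/n<1$, condition \eqref{eq:E} gives $m_j-m_{j-1}\in\{0,1\}$. Hence the $m_j$ are the counts of a maximally even $k$-set $S$. Define $u_0:=1$ and $u_{j+1}:=y_ju_j$. The product formula gives $u_n=u_0$, and then $y_n=y_0$ gives $u_{n+1}=u_1$. By Lemma~\ref{lem:compare}(b) and Proposition~\ref{prop:PF}, $\mu_\eps(S)=\lambda^\circ$. All maximally even $k$-sets are rotations of one another, so they all attain $\lambda^\circ$.

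\emph{The other metrics.} The claim for MSup-LE follows from \eqref{eq:relations}. As in part 2 of Theorem~\ref{thm:path}, $\lmin(L_{[S]})=2-2\cos(\pi/W)$, where $W$ is now the largest number of steps from a port to the next one around the cycle. We always have $W\ge\lceil n/k\rceil$, and the set $\{\lceil in/k\rceil\}$ attains this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Replacing $(S,\eps)$ by $(S^c,-\eps)$ preserves $u$ and each of (a), (b), (c). So assume $\eps>0$. Clearly (a) implies (b), and (b) is equivalent to (c) by Lemma~\ref{lem:swap}. It remains to show that (b) implies (a).

Assume (b), choose a root $o$, and take $\lambda:=\mu_\eps(S)$ in \eqref{eq:r}. By Lemma~\ref{lem:pivots}, $r_o(S)=0$ and $r_v(S)>-1$ for $v\neq o$. Since $\phi$ is strictly increasing on $(-1,\infty)$, an exchange inside $T_v$ that increased $r_v$ would make $r_o$ positive. By Lemma~\ref{lem:pivots} this would contradict (b). Hence
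\begin{equation}\label{eq:noswap}
 \text{no exchange inside $T_v$ strictly increases $r_v(S)$.}
\end{equation}

Call $f:\Z\to\R\cup\{-\infty\}$ \emph{concave} if it is finite exactly on a nonempty bounded interval of integers, and its increments on that interval are nonincreasing. We need two elementary closure properties.
\begin{itemize}
\item If $f$ is concave and exceeds $-1$ somewhere, then $\phi\circ f$ is concave. Indeed, $\{f>-1\}$ is an interval, and $\phi$ is increasing and concave on $(-1,\infty)$.
\item If $f_1,\dots,f_d$ are concave, then so is $m\mapsto\max\{\sum_if_i(x_i):\sum_ix_i=m\}$. Its increments are those of all the $f_i$, merged in nonincreasing order.
\end{itemize}
Define $R_v(m):=\max\{r_v(X):X\subseteq T_v,\ |X|=m\}$, where an empty maximum is $-\infty$, and let $k_v:=|S\cap T_v|$. We prove the following by induction from the leaves to the root:
\begin{enumerate}
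\item[(i)] $R_v$ is concave;
\item[(ii)] $R_v(k_v)=r_v(S)$;
\item[(iii)] if $R_v(k_v+1)$ is finite, it is attained by adding one node to $S\cap T_v$; if $R_v(k_v-1)$ is finite, it is attained by deleting one node from $S\cap T_v$.
\end{enumerate}

Split $T_v$ into blocks: the block $\{v\}$, with index $0$, and the blocks $T_c$ for the children $c$, if any. Put $f_0(0):=-\lambda$, $f_0(1):=\eps-\lambda$, and $f_0:=-\infty$ elsewhere. Put $f_c:=\phi\circ R_c$. All these functions are concave by the induction hypothesis. Since $\phi$ is nondecreasing, \eqref{eq:r} gives
\[
 R_v(m)=\max\Bigl\{\sum_if_i(x_i):\sum_ix_i=m\Bigr\}.
\]
This proves (i).

Let $t_i$ be the number of elements of $S$ in block $i$. By (ii) for the children, block $i$ contributes exactly $f_i(t_i)$ to $r_v(S)$, and this number is finite. Define
\[
 \Delta_i^+:=f_i(t_i+1)-f_i(t_i)\in[-\infty,\infty),\qquad
 \Delta_i^-:=f_i(t_i)-f_i(t_i-1)\in(-\infty,\infty].
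\]
By (iii) for the children, and trivially for block $0$, a finite $\Delta_i^+$ is the gain in $r_v$ from adding a suitable node of block $i$. Likewise, a finite $\Delta_l^-$ is the loss from deleting a suitable node of block $l$. For $i\ne l$, doing both is an exchange inside $T_v$ that changes $r_v$ by $\Delta_i^+-\Delta_l^-$. So \eqref{eq:noswap} gives $\Delta_i^+\le\Delta_l^-$. This inequality is trivial when a term is infinite, and for $i=l$ it holds by concavity. Therefore
\[
 \gamma^+:=\max_i\Delta_i^+\ \le\ \min_l\Delta_l^-=:\gamma^- .
\]
There are real numbers $\gamma\in[\gamma^+,\gamma^-]$. For each of them, concavity gives $f_i(x)\le f_i(t_i)+\gamma(x-t_i)$ for all $i$ and $x$. Adding these inequalities yields
\[
 R_v(m)\le r_v(S)+\gamma\,(m-k_v)\qquad(m\in\Z).
\]
Taking $m=k_v$ proves (ii). Taking $m=k_v+1$ and letting $\gamma$ tend to $\gamma^+$ gives $R_v(k_v+1)\le r_v(S)+\gamma^+$. If the left side is finite, then so is $\gamma^+$, and the right side is attained by adding one node. In the same way $R_v(k_v-1)\le r_v(S)-\gamma^-$, and if the left side is finite, the right side is attained by deleting one node. This proves (iii).

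At the root, (ii) says that $r_o(X)\le r_o(S)=0$ for every $k$-set $X$. By Lemma~\ref{lem:pivots}, $\mu_\eps(X)\le\lambda=\mu_\eps(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}]
\textbf{Part 1.} Let $\lambda:=\Lambda(n,k)$. By Lemma~\ref{lem:map}(d),
\[
 F_\lambda^t(z)=z-t\lambda-\sum_{i=0}^{t-1}\psi\bigl(F_\lambda^i(z)\bigr)\le z-t\lambda-\psi(z)=F_{t\lambda}(z).
\]
Since $k/n$ is not an integer, Lemma~\ref{lem:order} shows that $F_\lambda(1)\notin1+\eps\Z$. So $\psi(F_\lambda(1))>0$, and the inequality is strict at $z=1$. Both maps are strictly increasing, and iterating $n$ times gives
\[
 F_{t\lambda}^n(1)>F_\lambda^{tn}(1)=1-tk\eps .
\]
By \eqref{eq:lstar} for $tk$ ports and Lemma~\ref{lem:map}(e), $t\lambda<\Lambda(n,tk)$.

\textbf{Part 2.} By Theorem~\ref{thm:value}, $\alpha:=\Lambda(n,n/2)$ equals $\Lambda(2,1)$, and $\beta:=\Lambda(n,n/3)$ equals $\Lambda(3,1)$. The eigenvalue equations for $P_2$, and for $P_3$ with its middle node as port, show that $\alpha,\beta\in(0,1)$ and
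\[
 \eps=\alpha+\frac{\alpha}{1-\alpha}=h(\beta),\qquad\text{where } h(x):=x+\frac{2x}{1-x}.
\]
The function $h$ is increasing on $(0,1)$, and
\[
 \eps-h(2\alpha/3)=\frac{\alpha^2(1+2\alpha)}{3(1-\alpha)(3-2\alpha)}>0 .
\]
Hence $\alpha<3\beta/2$. Part 1 gives $\Lambda(n,n/6)<\beta/2$. Adding the two inequalities proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
Let $d_j:=m_j-jk/n$.

\textbf{Part (a).} We have $d_0=d_n=0$. Also $d_j>d_{j-1}$ if $j\in S$, and $d_j<d_{j-1}$ otherwise. So \eqref{eq:R} holds if and only if $d_{p_i}\le\frac12$ and $d_{p_i-1}\ge-\frac12$ for all $i$. As $m_{p_i}=i$ and $m_{p_i-1}=i-1$, these conditions say that $p_i\ge p_i^*-\frac12$ and $p_i\le p_i^*+\frac12$, respectively.

Because $n/k>1$, the intervals $[p_i^*-\frac12,p_i^*+\frac12]$ are disjoint and lie in $(\frac12,n+\frac12)$. So every choice of nearest integers gives a rounded set. There are two choices for $p_i$ exactly when $(2i-1)q/(2k')$ is an integer, where $k':=k/g$. Since $q$ and $k'$ are coprime, this happens exactly when $q$ is even and $k'$ divides $2i-1$. For even $q$ the number $k'$ is odd, and it has $g$ odd multiples between $1$ and $2k-1$.

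\textbf{Part (b).} The sequence $d_j$ has period $n$, so \eqref{eq:E} restates the definition. If \eqref{eq:E} holds and $d_{j_0}$ is maximal, then $-1<d_{j_0+j}-d_{j_0}\le0$. This means $m_{j_0+j}-m_{j_0}=\lfloor jk/n\rfloor$ for all $j$. The right side jumps exactly at the points $j=\lceil in/k\rceil$, so $S$ is a rotation of the stated set. Conversely, the counts $\lfloor jk/n\rfloor$ satisfy \eqref{eq:E}, and \eqref{eq:E} is invariant under rotation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:map}]
\textbf{Part (a).} The only numbers with two representations are $\theta-m\eps=(\theta+\eps)-(m+1)\eps$. The two values of $\iota$ agree there, since $1/\theta=\theta+\eps$ and $1/(\theta+\eps)=\theta$. So $\iota$ is well defined, continuous and strictly decreasing. It is an involution because $1/y\in J$ whenever $y\in J$. The identities $\iota(1)=1$ and $\iota(z+\eps)=\iota(z)-\eps$ are immediate, and the first two properties of $F_\lambda$ follow. Finally, $\iota(F_\lambda(\iota(z)))=\iota(2-\lambda-z)=F_\lambda^{-1}(z)$.

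\textbf{Part (b).} If $y\in J$, equality holds by definition. Otherwise write $y-m\eps=y'-m'\eps$ with $y'\in J$. The right side minus the left side is
\[
 \frac1y-\frac1{y'}+(m-m')\eps=\Bigl(y+\frac1y\Bigr)-\Bigl(y'+\frac1{y'}\Bigr).
\]
This is positive, because $J=\{x>0:\ x+1/x\le\theta+1/\theta\}$.

\textbf{Part (c).} The function $z-\iota(z)$ is strictly increasing. It equals $-\eps$ at $\theta$ and $\eps$ at $\theta+\eps$.

\textbf{Part (d).} For $z=y-m\eps$ with $y\in J$, we have $z+\iota(z)-2=y+1/y-2=(y-1)^2/y$.

\textbf{Part (e).} For $\lambda'>\lambda$, monotonicity in $z$ and induction on $n$ give $F_{\lambda'}^n(z)\le F_\lambda^n(z)-(\lambda'-\lambda)$. So both functions are strictly decreasing, and they are unbounded above and below. They are continuous, because $F_\lambda^n(z)$ is jointly continuous in $(\lambda,z)$ and, by periodicity, the maximum may be taken over the compact interval $J$.
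\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
All iterates of $F_\lambda$ commute with translation by $\eps$, so $w_{j+n}=w_j-k\eps$. The map $H(z):=F_\lambda^{i-j}(z)+M\eps$ is strictly increasing. Hence $H(w_j)-w_j$ and $H^n(w_j)-w_j$ have the same sign. The first is $w_i-w_j+M\eps$. The second is
\[
 w_{j+n(i-j)}+nM\eps-w_j=\bigl(nM-(i-j)k\bigr)\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Dividing \eqref{eq:eig} by $u_j$ and subtracting $m_j\eps$ turns it into the equivalent equation
\[
 z_j=2-\lambda-\frac1{y_{j-1}}-m_{j-1}\eps .
\]
By Lemma~\ref{lem:map}(b), the right side is at most $F_\lambda(z_{j-1})$, with equality exactly when $y_{j-1}\in J$. This proves (b). It also shows that \eqref{eq:eig} implies $z_j\le F_\lambda(z_{j-1})$ for every $j$. Since $F_\lambda$ is strictly increasing, we get $z_j\le F_\lambda^j(z_0)$, and a strict inequality at any step persists up to $j=n$. This proves (a).
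\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Let $w_j:=F_\lambda^j(w)$. At a point $y-m\eps$ with $y$ in the interior of $J$, the derivative of $F_\lambda$ is $y^{-2}$. At a point of $\theta+\eps\Z$, the left derivative is $\theta^2$ and the right derivative is $\theta^{-2}>\theta^2$. Since $F_\lambda$ is increasing, the chain rule holds for one-sided derivatives. Thus the left derivative $A^-$ of $F_\lambda^n$ at $w$ is the product of the left derivatives of $F_\lambda$ at $w_0,\dots,w_{n-1}$, and similarly for the right derivative $A^+$. It follows that $A^-\le A^+$, with strict inequality if one of these points lies in $\theta+\eps\Z$.

On the other hand, $w$ maximizes $F_\lambda^n(z)-z$, so $A^-\ge1\ge A^+$. Therefore $A^-=A^+=1$, and none of $w_0,\dots,w_{n-1}$ lies in $\theta+\eps\Z$. As $w_{j+n}=w_j-k\eps$, the same holds for all $j\in\Z$. Consequently $m_j$ is unique, $y_j$ is interior to $J$, $m_0=0$ and $m_{j+n}=m_j+k$. The equation $A^+=1$ says that $(y_0\cdots y_{n-1})^{-2}=1$.

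Finally, $|y_i-y_j|<\eps$, that is,
\[
 w_i-w_j+(m_i-m_j-1)\eps<0<w_i-w_j+(m_i-m_j+1)\eps .
\]
Lemma~\ref{lem:order} converts these inequalities into \eqref{eq:E}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pivots}]
Apply symmetric Gaussian elimination to $M_X:=L+\eps D_X-\lambda I$, eliminating children before their parents. Eliminating a node changes only the diagonal entry of its parent. As long as the earlier pivots are positive, the pivot at $v$ is $1+r_v(X)$ for $v\ne o$, and $r_o(X)$ at the root. This follows by induction: a child $c$ contributes $1$ to the degree of $v$ and $-1/(1+r_c)$ through elimination, and these add up to $\phi(r_c)$.

If some pivot at a node other than $o$ fails to be positive, the first such pivot shows that $M_X$ is not positive definite, and also that $r_o(X)=-\infty$. Otherwise $M_X$ is positive definite exactly when $r_o(X)>0$. This proves the first claim.

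If $\mu_\eps(S)=\lambda$, then $M_S$ is positive semidefinite and its kernel is spanned by a positive vector. Deleting row and column $o$ therefore leaves a positive definite matrix, so all pivots before the last are positive. The last is zero because $\det M_S=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Let $\lambda:=\mu_\eps(S)$ and $\rho:=\rho_u(a,b)$. Write an arbitrary vector as $x_i=u_if_i$. Expanding and using $(L+\eps D_S)u=\lambda u$ gives the standard ground-state identity
\[
 x^T(L+\eps D_S-\lambda I)x=\sum_{\text{edges }ij}u_iu_j(f_i-f_j)^2 .
\]
For prescribed $f_a$ and $f_b$, the minimum of this sum is $(f_a-f_b)^2/\rho$. The lower bound is the Cauchy--Schwarz inequality along the path from $a$ to $b$. It is attained when the differences along this path are proportional to $1/(u_iu_j)$ and all other differences vanish. Also, if $f_a=f_b=0$, the sum vanishes only for $f=0$.

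Hence $L+\eps D_{S'}-\lambda I$ is positive definite if and only if the binary form
\[
 (f_a-f_b)^2/\rho-\eps u_a^2f_a^2+\eps u_b^2f_b^2
\]
is positive definite. Its coefficient of $f_b^2$ is positive, and its determinant is
\[
 \Bigl(\frac1\rho-\eps u_a^2\Bigr)\Bigl(\frac1\rho+\eps u_b^2\Bigr)-\frac1{\rho^2}
 =\frac{\eps\,u_a^2u_b^2}{\rho}\Bigl(\frac1{u_a^2}-\frac1{u_b^2}-\eps\rho\Bigr).
\]
So the form is positive definite exactly when $u_a^{-2}-u_b^{-2}>\eps\rho$.
\end{proof}

\end{document}
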